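\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,babel}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{The Depth of Lookahead Needed for Noisy\\ One-Dimensional Feasibility Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lookahead policy chooses each sample by solving the Bayesian sampling problem exactly over a limited horizon. We analyze these policies for finding where a function on $[0,1]$ is nonnegative. The prior is a Brownian bridge, a Brownian motion or a stationary Ornstein--Uhlenbeck process, and the $n$ samples carry Gaussian noise of fixed positive variance. The Bayes-optimal expected misclassified length is $n^{-1/3}$, up to logarithmic factors. We prove that receding-horizon lookahead of any fixed depth has loss of order $(\log n)^{-1/2}$, and so needs exponentially many samples. We also prove that every lookahead policy of depth $q$ has loss at least $q^{-1/2}n^{-o(1)}$. For $q\le n^{2/3}$, carrying out $q$-step plans in blocks attains this exponent. The critical depth for the optimal rate is therefore $n^{2/3+o(1)}$.
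\end{abstract}

\section{Introduction}

Bayes-optimal sampling policies solve dynamic programs that are usually too large to compute. The standard remedy is to shorten the horizon. A horizon of one gives the knowledge-gradient method \cite{FPD09} and stepwise uncertainty reduction \cite{Bect12}, and considerable effort has gone into computing horizons of two or more \cite{GLR10,WuFrazier19,Jiang20}. We ask how long the horizon has to be.

Cashore, Kumarga and Frazier \cite{CKF16} proposed one-dimensional feasibility determination as a test case for this question. With a Markov prior and exact observations, each sample splits the domain into independent pieces, which allowed them to compute the optimal policy. In their experiments one-step lookahead earned at least 98\% of the optimal value. They took this as evidence that it also performs well in similar problems whose optimal policy is out of reach.

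We study one of the closest such problems, obtained by adding noise to their Brownian benchmark. Our setting is the following:
\begin{itemize}
\item the prior is a Brownian bridge, a Brownian motion or a stationary Ornstein--Uhlenbeck process on $[0,1]$, and the threshold is zero;
\item the budget is $n$ samples, each with independent Gaussian noise of fixed variance $\tau^2>0$;
\item the loss is the expected length of the misclassified set;
\item a policy of depth $q$ takes, at every step, the first action of an exactly optimal and fully adaptive plan with horizon at most $q$.
\end{itemize}

Our first contribution is to show that no fixed depth is close to optimal. The receding-horizon policy of any fixed depth has loss of order $(\log n)^{-1/2}$. It needs $\exp(\Theta(\eta^{-2}))$ samples to reach loss $\eta$. A uniform grid needs $O(\eta^{-4})$ samples, and the optimal policy needs $\eta^{-3}$ up to logarithmic factors.

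Our second contribution is to find the trade-off between depth and loss. For $0\le\alpha\le1$, the best policy of depth $n^\alpha$ has loss
\[
n^{-\min\{\alpha/2,\,1/3\}+o(1)} .
\]
The lower bound holds however often the policy replans. The upper bound is attained by completing each plan before computing the next. In particular, for $\alpha<1/2$ every lookahead policy of depth $n^\alpha$ is eventually worse than a uniform grid.

The underlying cause is the nonconcavity of the value of information, identified by Radner and Stiglitz \cite{RS84}. Frazier and Powell \cite{FP10} showed that it hampers one-step policies with finitely many alternatives, and proposed valuing repeated samples as a remedy. Ryzhov \cite{Ryzhov16} found the limiting allocations of one-step policies in that finite setting. On a continuum the effect is severe, because the estimated boundary of the feasible set is a permanent tie. One more sample there is always worth at least a negative power of $n$. A region where the policy is probably right, but could easily be wrong, is worth less than this unless the horizon is long enough to change the policy's mind.

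Several other lines of theory are related. Bect, Bachoc and Ginsbourger \cite{BBG19} prove consistency for a range of one-step criteria and leave their rates open. Takeno \cite{Takeno26} bounds the regret of a regularized one-step variance criterion for optimization. Lookahead criteria based on misclassification under noise are studied numerically in \cite{LBL18,Letham22}, while the level-set guarantees of \cite{Gotovos13,SJ19} concern confidence-bound algorithms. Xie and Frazier \cite{XF13} compute optimal policies for finitely many independent noisy alternatives. Garnett et al.\ \cite{Garnett12} separate different depths in active search, using instances built for that purpose. The exponent $1/3$ is the one suggested by minimax active learning \cite{Minsker12}. We know of no earlier result that gives the rate of multi-step lookahead as a function of its depth under a fixed standard prior.

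Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} proves the lower bounds for lookahead. Section \ref{sec:upper} proves the upper bounds and identifies the optimal rate, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:problem}

Let $Y$ be a standard Brownian bridge on $[0,1]$, a standard Brownian motion, or the stationary solution of $dY=-\mu Y\,dz+dB$ with $\mu>0$. In the first two cases put $\mu=0$. The bridge is the Brownian benchmark of \cite{CKF16}. A sample at $x\in[0,1]$ returns $Y(x)$ plus independent $N(0,\tau^2)$ noise. Points may be sampled repeatedly.

A history $H$ is a finite list of locations $x_i$ and observations $y_i$. We write $\bbP_H$ and $\bbE_H$ for the posterior. It is Gaussian, with mean $m_H$, covariance $k_H$ and variance $\sigma_H^2(z)=k_H(z,z)$. A labeling $d:[0,1]\to\{-1,1\}$ earns the reward
\[
\rew(d)=\mathrm{Leb}\{z: d(z)=\sgn Y(z)\},
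\]
where $\sgn0=1$. The best labeling is $d_H=\sgn m_H$. Its error probability at $z$ and its expected reward are
\[
e_H(z)=\Phi\big(-|m_H(z)|/\sigma_H(z)\big),\qquad R(H)=1-\int_0^1e_H(z)\,dz .
\]
A policy $\pi$ starts from the empty history $H_0$ and generates $H_1,\dots,H_n$. Its loss is $\Loss_n(\pi)=1-\bbE R(H_n)$. The process $R(H_t)$ is a submartingale under every policy.

The optimal value with $j$ samples remaining is given by $V_0=R$ and
\begin{equation}
V_j(H,x)=\bbE_HV_{j-1}\big(H\cup\{(x,y)\}\big),\qquad V_j(H)=\max_{x\in[0,1]}V_j(H,x),
\end{equation}
where $y$ is the new observation at $x$. The maximum is attained by continuity. No $j$-sample plan, randomized or not, earns more than $V_j(H)$. We call $\Gamma_j=V_j-R$ the $j$-step gain.

A \emph{depth-$q$ lookahead policy} picks, at each time $t<n$, a horizon $j_t\in\{1,\dots,q\}$ and samples at a maximizer of $V_{j_t}(H_t,\cdot)$. The horizon and the tie-breaking may depend on $n$ and $H_t$ in any measurable way. Two examples are
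\begin{itemize}
\item the \emph{receding-horizon policy}, with $j_t=\min\{q,n-t\}$;
\item the \emph{block policy}, with $j_t=\min\{q-(t\bmod q),\,n-t\}$.
\end{itemize}
Both are one-step lookahead when $q=1$, and both are Bayes-optimal when $q=n$.

Throughout, $L=\log n$ and $n$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They depend only on the prior, on $\tau$, and on any parameters shown as subscripts.

We will use some standard facts about the posterior. The function $k_H$ is the reproducing kernel of the squared norm
\begin{equation}
\label{eq:energy}
\mathcal E_H(f)=\int_0^1(f'^2+\mu^2f^2)\,dz+\mu\big(f(0)^2+f(1)^2\big)+\tau^{-2}\sum_if(x_i)^2
\end{equation}
on the functions with square-integrable derivative that vanish wherever $Y$ is pinned. Thus $k_H(z,\cdot)$ is the unique minimizer of $\mathcal E_H(f)-2f(z)$. Clipping the minimizer to the range $[0,f(z)]$ does not increase this functional. Also, conditioning reduces variances. Hence
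\begin{equation}
\label{eq:max}
0\le k_H(z,x)\le\sigma_H^2(z),\qquad \operatorname{Var}_H\big(Y(z)-Y(z')\big)\le|z-z'| .
\end{equation}
If $N$ is the number of samples within distance $s$ of $z$, then
\begin{equation}
\label{eq:var}
\frac{c}{s^{-1}+N}\le\sigma_H^2(z)\le s+\frac{\tau^2}{N},
\end{equation}
where the lower bound assumes $[z-s,z+s]\subseteq[0,1]$. For the upper bound, estimate $Y(z)$ by the average of those samples. For the lower bound, insert a tent function in $\sigma_H^2(z)=\sup_ff(z)^2/\mathcal E_H(f)$.

Finally, let $u=|m_H(z)|/\sigma_H(z)$. Observing a jointly Gaussian signal whose posterior correlation with $Y(z)$ is $\rho\ge0$ lowers the expected error probability at $z$ by
\begin{equation}
\label{eq:g}
g(u,\rho)=\frac1\pi\int_0^\rho\frac{e^{-u^2/(2v^2)}}{\sqrt{1-v^2}}\,dv\ \ge\ \frac{\rho}{2\pi}e^{-2u^2/\rho^2}.
\end{equation}
To see this, let $B$ be a Brownian motion started at $u$, and let $M_t=\Phi(B_t/\sqrt{1-t})-\frac12$. The reduction is $\bbE|M_{\rho^2}|-|M_0|$. By Tanaka's formula it equals $\int_0^{\rho^2}e^{-u^2/(2t)}\,dt/(2\pi\sqrt{t(1-t)})$. The function $g(u,\cdot)$ is increasing and convex, with $g(u,0)=0$ and $g(u,1)=\Phi(-u)$. For the average of $i$ samples at $x$, the correlation is
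\begin{equation}
\label{eq:rho}
\rho=\frac{k_H(z,x)}{\sigma_H(z)\sqrt{\sigma_H^2(x)+\tau^2/i}} .
\end{equation}

\section{Main Results for Lookahead Policies}
\label{sec:main}

\begin{thm}
\label{thm:lower}
Fix one of the three priors of Section \ref{sec:problem} and a noise variance $\tau^2>0$.
\begin{enumerate}
\item[(a)] For each fixed $q$ and all sufficiently large $n$, every depth-$q$ lookahead policy $\pi$ satisfies
\[
\Loss_n(\pi)\ge c_q(\log n)^{-1/2}.
\]
\item[(b)] For each $\kappa>0$ there is $n_\kappa$ such that, for all $n\ge n_\kappa$ and $1\le q\le n$, every depth-$q$ lookahead policy $\pi$ satisfies
\[
\Loss_n(\pi)\ge n^{-\kappa}q^{-1/2}.
\]
\end{enumerate}
\end{thm}

The scale in this theorem has a simple explanation. Suppose the posterior mean and standard deviation near a point are both of order $\delta$. The label there is wrong with constant probability. Yet $q$ further samples move the mean by only about $\sqrt q\,\delta^2$. If $\delta$ is a small multiple of $(qL)^{-1/2}$, the chance that they change the label is a high negative power of $n$.

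This does not yet show that the policy stops sampling there. A sample also carries information about other regions, and that information can steer the rest of an adaptive plan. We show that it is dominated by a weak signal about the two ends of a surrounding interval. We then show that this weak signal is worth strictly less than one well-placed sample.

We first state five lemmas, whose proofs are in the appendix. The first two bound the value of an additional sample from below.

\begin{lem}
\label{lem:double}
There is $c_0>0$ such that $\Gamma_2(H)\ge(1+c_0)\Gamma_1(H)$ for every $H$. Moreover, $\Gamma_j(H)\le C_q\big(V_j(H)-V_{j-1}(H)\big)$ for $1\le j\le q$.
\end{lem}

Let $\mathcal S=\{Y(1/8)<-1,\ Y(1/4)>1\}$. Let $\Xi$ be the H\"older seminorm of $Y$ with exponent $1/4$, which has finite mean. Call $H$ \emph{live} if it has at most $n$ samples, $\bbP_H(\mathcal S)\ge1/L$, and $\bbE_H\Xi\le n$.

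\begin{lem}
\label{lem:live}
There is $\gamma>0$, depending only on the prior and $\tau$, with the following property. If $H$ is live and $H'$ is reached from $H$ by any plan of at most $n$ samples, possibly none, then $\bbE_H\Gamma_1(H')\ge n^{-\gamma}$.
\end{lem}

Now fix $q\le n$, a point $z_0\in[1/2,3/4]$, and parameters satisfying
\begin{equation}
\label{eq:par}
0<\epsilon\le\tfrac12,\qquad n^{-3/2}\le\delta^2\le\frac{\tau^2}{16(\gamma+1)qL}.
\end{equation}
Define
\[
a=z_0-\delta^2,\qquad b=z_0+\delta^2,\qquad r=\epsilon\delta^2/8,\qquad I=[z_0-r,z_0+r].
\]
Call $H$ \emph{settled} if it has at least $\tau^2/r$ samples in $I$ and $m_H\ge\delta$ on $[a,b]$. By (\ref{eq:var}), the first condition gives $\sigma_H^2\le2\delta^2$ on $[a,b]$ and $\sigma_H(z_0)\le\delta$.

For a settled $H$, put
\[
U=\tau^{-1}\big(Y(a)-m_H(a),\ Y(b)-m_H(b)\big).
\]
Its covariance matrix under $\bbP_H$ is at most $4\delta^2\tau^{-2}\Id\preceq\Id$. The \emph{weak signal} is $\xi=\epsilon U+Z$, where $Z$ is an independent standard normal vector in $\mathbb R^2$ with density $\varphi$. Given $Y$, the density of $\xi$ is $\varphi(\xi)\ell_\xi$, where
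\[
\ell_\xi=\exp\big(\epsilon\,\xi\cdot U-\epsilon^2|U|^2/2\big).
\]
Let $W_j(H)$ be the optimal expected reward when one first sees $\xi$ and then takes $j-1$ samples.

\begin{lem}
\label{lem:reserve}
If $H$ is settled, $x\in I$ and $1\le j\le q$, then $V_j(H,x)\le W_j(H)+n^{-\gamma-1}$.
\end{lem}

Lemma \ref{lem:reserve} plays the role that the exact decomposition of \cite{CKF16} plays without noise. Its proof uses the idea, found in \cite{Greenshtein96,LMS18}, of comparing sequential normal experiments through their accumulated information.

For a history $H'$, a labeling $d$ and a nonnegative function $\ell$ of $Y$, define
\[
Q(H',d,\ell)=\sup_{d'}\bbE_{H'}\big[\ell\,(\rew(d')-\rew(d))\big]
=\int_0^1\big(-d(z)\,\bbE_{H'}[\ell\sgn Y(z)]\big)_+dz .
\]
This is the gain from relabeling when the posterior is weighted by $\ell$. It is at most $\bbE_{H'}\ell$.

\begin{lem}
\label{lem:perturb}
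Let $H'$ extend a settled history $H$, and suppose $|\bbE_{H'}U|\le1$. For every labeling $d$ and every $\xi\in\mathbb R^2$, with $\theta=\epsilon(1+|\xi|)$,
\[
Q(H',d,\ell_\xi)\le Q(H',d,1)+C\theta e^{C\theta^2}\big(Q(H',d,1)+\Gamma_1(H')\big).
\]
\end{lem}

The last lemma turns unresolved variance into loss.

\begin{lem}
\label{lem:twopoint}
Let $z_0\in[1/2,3/4]$ and $s>0$, and let $J\subseteq(0,h]$ be an interval. Under any policy,
\[
\bbE e_{H_n}(z_0)\ge\frac{c}{|J|}\,e^{-h^2/s^2}\,\bbP\big(Y(z_0)\in J,\ \sigma_{H_n}(z_0)\ge s\big)^2 .
\]
\end{lem}

The key step is that an optimal plan does not begin in $I$.

\begin{prop}
\label{prop:exchange}
Assume (\ref{eq:par}) and one of the following:
\begin{enumerate}
\item[(a)] $q$ is fixed and $\epsilon$ is a sufficiently small constant, depending on $q$;
\item[(b)] $\delta^2\le n^{-\kappa}$ for a fixed $\kappa>0$, and $\epsilon=c_\kappa L^{-1/2}$ with $c_\kappa$ sufficiently small.
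\end{enumerate}
Then for $n$ beyond a threshold, which depends on $q$ in case (a) and on $\kappa$ in case (b), we have $V_j(H,x)<V_j(H)$ whenever $H$ is live and settled, $x\in I$ and $1\le j\le q$.
\end{prop}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exchange}}]
By Lemma \ref{lem:reserve}, it suffices to show that $V_j(H)-W_j(H)$ is at least a constant multiple of $n^{-\gamma}$.

Fix a plan that sees $\xi$ and then follows a $(j-1)$-sample plan $\pi_\xi$. Let $W$ be its value. Randomization does not help, so we take $\pi_\xi$ to be deterministic. Write $\bbE^\xi$ for expectation when $Y\sim\bbP_H$ and $\pi_\xi$ is run with $\xi$ treated as a constant. Let $H''$ be the resulting history. For any labeling $d$ determined by $H''$,
\begin{equation}
\label{eq:W}
W\le\int\varphi(\xi)\,\bbE^\xi\big[\ell_\xi\,\rew(d)+Q(H'',d,\ell_\xi)\big]\,d\xi .
\end{equation}

By Jensen's inequality, each coordinate of $\bbE_{H''}U$ is sub-Gaussian with variance proxy $2\delta^2/\tau^2$. So the event $|\bbE_{H''}U|>1$ has probability at most $4e^{-\tau^2/(8\delta^2)}\le4n^{-2\gamma-2}$. Also $\bbE_H\ell_\xi^2\le e^{2\epsilon^2|\xi|^2}$. By Cauchy--Schwarz, this event contributes at most $Cn^{-\gamma-1}$ to the $Q$ term of (\ref{eq:W}). Outside it, Lemma \ref{lem:perturb} applies.

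\emph{Bounded horizons.} Take $d=d_H$. Since $\int\varphi\,\ell_\xi\,d\xi=1$, the first term of (\ref{eq:W}) is $R(H)$. We have $\bbE^\xi Q(H'',d_H,1)=\bbE^\xi R(H'')-R(H)$, and therefore
\[
\bbE^\xi Q(H'',d_H,1)\le\Gamma_{j-1}(H),\qquad
\bbE^\xi\big[Q(H'',d_H,1)+\Gamma_1(H'')\big]\le\Gamma_j(H).
\]
For small $\epsilon$ we have $\int\varphi\,\theta e^{C\theta^2}d\xi\le C\epsilon$. Hence
\[
W\le V_{j-1}(H)+C\epsilon\,\Gamma_j(H)+Cn^{-\gamma-1}.
\]
Lemma \ref{lem:double} gives $V_{j-1}\le V_j-\Gamma_j/C_q$, and Lemma \ref{lem:live} gives $\Gamma_j(H)\ge\Gamma_1(H)\ge n^{-\gamma}$. This proves case (a). Since $V_0=V_1-\Gamma_1$, it also proves case (b) for $j=1$.

\emph{Long horizons.} Now assume (b) and $j\ge2$. Producing $\xi$ directly would cost two samples, one at $a$ and one at $b$, and only one is available. We use a mixture, in the manner of Nummelin splitting \cite{Nummelin78}. With small probability we take both samples and drop the last sample of the plan. Otherwise we take neither, and gain an extra sample at the end.

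Define $p>0$ by $1-3p=1/(1+c_0)$. Put
\[
\xi_0=\sqrt{8(\gamma+1)L},\qquad\theta_0=\epsilon(1+\xi_0),\qquad K=\lceil2(\gamma+1)/\kappa\rceil .
\]
By the choice of $c_\kappa$, we can make $\theta_0$ smaller than any prescribed constant. Let $H'$ be the history after the first $j-2$ samples of $\pi_\xi$. By Lemma \ref{lem:live},
\[
G:=\int\varphi(\xi)\,\bbE^\xi\Gamma_2(H')\,d\xi\ge n^{-\gamma}.
\]

Take $d=d_{H'}$ in (\ref{eq:W}). Given $H'$, the mean of $Q(H'',d_{H'},1)$ is at most $\Gamma_1(H')\le(1-3p)\Gamma_2(H')$. The mean of $Q(H'',d_{H'},1)+\Gamma_1(H'')$ is at most $\Gamma_2(H')$. For $|\xi|\le\xi_0$, the coefficient $C\theta e^{C\theta^2}$ in Lemma \ref{lem:perturb} is at most $p$. The region $|\xi|>\xi_0$ contributes at most $\bbP_H(|\epsilon U+Z|>\xi_0)\le n^{-\gamma-1}$ to the $Q$ term. Thus
\begin{equation}
\label{eq:Wlong}
W\le\int\varphi(\xi)\,\bbE^\xi\big[\ell_\xi\,\rew(d_{H'})\big]\,d\xi+(1-2p)G+Cn^{-\gamma-1}.
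\end{equation}

One sample at each of $a$ and $b$ reveals $X=U+Z'$, with $Z'$ standard normal. We claim that there is a function $w(\xi,X)$ with $|w|\le p$ and $\int\varphi(\xi)w(\xi,X)\,d\xi=0$ such that
\begin{equation}
\label{eq:w}
\bbE_H\int\varphi(\xi)\,\big|1+\bbE[w(\xi,X)\mid U]-\ell_\xi\big|\,d\xi\le C_\kappa n^{-\gamma-1}.
\end{equation}

To construct it, let $\mathrm{He}_i$ be the Hermite polynomials in two variables, indexed by multi-indices. They are linearly independent on the unit disc. So for $|i|\le K$ there are bounded functions $\psi_i$, supported on that disc, with $\bbE[\psi_i(Z')\mathrm{He}_{i'}(Z')]=i!\,1\{i=i'\}$ for all $|i'|\le K$. These expectations are the derivatives at zero of $U\mapsto\bbE\psi_i(U+Z')$. Hence
\[
\big|\bbE[\psi_i(X)\mid U]-U^i\big|\le C_\kappa|U|^{K+1}\qquad\text{for }|U|\le1 .
\]
The Taylor coefficients of $\ell_\xi$ in $U$ are $\epsilon^{|i|}\mathrm{He}_i(\xi)/i!$. Define
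\[
w_0(\xi,X)=1\{|\xi|\le\xi_0\}\sum_{1\le|i|\le K}\frac{\epsilon^{|i|}\mathrm{He}_i(\xi)}{i!}\,\psi_i(X),
\qquad w=w_0-\int\varphi\,w_0\,d\xi .
\]
Then $|w|\le C_\kappa\theta_0\le p$. Nonconstant Hermite polynomials have mean zero, so $|w-w_0|\le C_\kappa e^{-\xi_0^2/4}$.

For $|\xi|\le\xi_0$ and $|U|\le1$, the derivatives of $\ell_\xi$ in $U$ of order $K+1$ are bounded by $C_\kappa$. Taylor's theorem then gives $|1+\bbE[w_0\mid U]-\ell_\xi|\le C_\kappa|U|^{K+1}$. The mean of this bound is at most $C_\kappa\delta^{K+1}\le C_\kappa n^{-\gamma-1}$. The regions $|U|>1$ and $|\xi|>\xi_0$ contribute at most
\[
2\,\bbP_H(|U|>1)+2\,\bbP(|Z|>\xi_0)+\bbP_H(|\epsilon U+Z|>\xi_0)\le Cn^{-\gamma-1}.
\]
This proves (\ref{eq:w}).

Consider the following randomized plan, which always takes exactly $j$ samples.
\begin{itemize}
\item With probability $1-p$, draw $\xi$ from $\varphi$. Run $\pi_\xi$ for $j-2$ samples to reach $H'$, and finish with an optimal two-step plan.
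\item With probability $p$, sample at $a$ and $b$ to obtain $X$, and draw $\xi$ from the density $\varphi(\xi)(1+w(\xi,X)/p)$. Then discard $X$, run $\pi_\xi$ from $H$ for $j-2$ samples, and output $d_{H'}$.
\end{itemize}
Given $Y$, the variable $X$ is independent of the later noise. The value of this plan is therefore
\[
\int\varphi(\xi)\,\bbE^\xi\Big[\big(1+\bbE[w(\xi,X)\mid U]\big)\rew(d_{H'})\Big]d\xi+(1-p)G .
\]
It is at most $V_j(H)$. Since $0\le\rew\le1$, (\ref{eq:Wlong}) and (\ref{eq:w}) give $V_j(H)\ge W+pn^{-\gamma}-C_\kappa n^{-\gamma-1}$, as required.
\end{proof}

It remains to show that settled histories arise, and persist, with sufficient probability.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Take $\epsilon$ and $\delta$ as in either case of Proposition \ref{prop:exchange}. We prove that
\begin{equation}
\label{eq:goal}
\bbE e_{H_n}(z_0)\ge c\,\delta\,e^{-C/\epsilon}\qquad\text{for all }z_0\in[1/2,3/4].
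\end{equation}
We abbreviate the subscript $H_t$ to $t$. Let $B$ be a large constant, put $J=[(2B+1)\delta,(2B+2)\delta]$, and define
\[
\mathcal A=\mathcal S\cap\{Y(z_0)\in J\}\cap\Big\{\sup_{[a,b]}|Y-Y(z_0)|\le B\delta\Big\}.
\]
Given $Y(z_0)=y\in[0,1]$, the event $\mathcal S$ has probability at least $c$, and the supremum has mean at most $C\delta$. So there is $c_1>0$, independent of $B$, such that $\bbP(\mathcal A)\ge c_1\delta$ once $B$ and then $n$ are large.

Let $T$ be the first time at which $I$ contains $M=\lceil\tau^2/r\rceil$ samples. Let $\mathcal B$ be the event that $T\le n$, that $\mathcal S$ holds, and that for some $t\in[T,n]$ either
\[
\bbP_t(\mathcal S)<1/L\qquad\text{or}\qquad\sup_{[a,b]}|m_t-Y|>B\delta .
\]
Condition on $H_T$. By stopping at the first time it occurs, the first alternative holds together with $\mathcal S$ with probability at most $1/L$. For the second, let $D=\sup_{[a,b]}|Y-m_T|$. By (\ref{eq:max}), the bound $\sigma_T(z_0)\le\delta$ and Dudley's inequality, $\bbE_TD\le C\delta$. We have $|m_t-Y|\le D+\bbE_tD$ on $[a,b]$ for $t\ge T$. Markov's and Doob's inequalities now give
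\[
\bbP_T(\mathcal B)\le\eta:=1/L+C/B .
\]

We need a bound for $\mathcal B$ jointly with the rare event $Y(z_0)\in J$. Let $\mathcal D_i$ be the event that $T\le n$ and $\operatorname{dist}(m_T(z_0),J)\in[i\delta,(i+1)\delta)$. On $\mathcal D_i$ we have $\bbP_T(Y(z_0)\in J)\le e^{-i^2/2}$. Since $\bbP_T(|Y(z_0)-m_T(z_0)|\le\delta)\ge1/2$, we also have
\[
\bbP(\mathcal D_i)\le2\,\bbP\big(\operatorname{dist}(Y(z_0),J)\le(i+2)\delta\big)\le C(i+1)\delta .
\]
By the conditional Cauchy--Schwarz inequality,
\[
\bbP\big(\mathcal B\cap\{Y(z_0)\in J\}\big)\le\sum_{i\ge0}C(i+1)\delta\sqrt\eta\,e^{-i^2/4}\le C\sqrt\eta\,\delta .
\]
Fix $B$ so that this is at most $c_1\delta/4$ for large $n$. Doob's inequality and (\ref{eq:par}) also give $\bbP(\max_{t\le n}\bbE_t\Xi>n)\le C/n\le c_1\delta/4$.

Remove these two exceptional events from $\mathcal A$. What remains has probability at least $c_1\delta/2$. On it, every $H_t$ with $T\le t\le n$ is live. It is also settled, because $m_t\ge Y(z_0)-2B\delta\ge\delta$ on $[a,b]$. By Proposition \ref{prop:exchange}, no sample is taken in $I$ after time $T$. Whether or not $T\le n$, the final history thus has at most $M$ samples in $I$, and (\ref{eq:var}) gives $\sigma_n^2(z_0)\ge cr$. Lemma \ref{lem:twopoint} with $h=(2B+2)\delta$ and $s^2=cr$ yields (\ref{eq:goal}).

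Now integrate (\ref{eq:goal}) over $z_0$. For part (a), take $\delta$ as large as (\ref{eq:par}) allows. For part (b), we may assume $\kappa\le1/2$. Take $\delta^2=n^{-\kappa}/q$, which satisfies (\ref{eq:par}) for large $n$, uniformly in $q\le n$. The loss is then at least
\[
c\,n^{-\kappa/2}q^{-1/2}e^{-C_\kappa\sqrt L}\ge n^{-\kappa}q^{-1/2}. \qedhere
\]
\end{proof}

\section{Upper Bounds and the Bayes-Optimal Rate}
\label{sec:upper}

We now show that Theorem \ref{thm:lower} is sharp, and compare lookahead with other policies.

\begin{thm}
\label{thm:upper}
Fix one of the three priors and $\tau^2>0$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] For fixed $q$, the receding-horizon policy has loss at most $C_q(\log n)^{-1/2}$.
\item[(b)] For $1\le q\le n$, the block policy has loss at most $C\big(q^{-1/2}+q(\log n)^4/n\big)$. If $q\le n^{2/3-\kappa}$ for a fixed $\kappa>0$, its loss is at most $C_\kappa(q\log n)^{-1/2}$.
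\item[(c)] Every policy has loss at least $cn^{-1/3}$.
\item[(d)] Sampling once at each point $i/n$, $1\le i\le n$, gives loss at most $Cn^{-1/4}$.
\end{enumerate}
\end{thm}

A policy of depth $q$ may use blocks of length $\min\{q,\lfloor n^{2/3}\rfloor\}$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give the following.

\begin{cor}
In the same setting, the Bayes-optimal loss lies between $cn^{-1/3}$ and $Cn^{-1/3}(\log n)^4$. The receding-horizon policy of any fixed depth has loss $\Theta((\log n)^{-1/2})$. For fixed $\alpha\in[0,1]$, the infimum of the loss over lookahead policies of depth $\lfloor n^\alpha\rfloor$ is $n^{-\min\{\alpha/2,1/3\}+o(1)}$.
\end{cor}

The upper bounds rest on one inequality, proved in the appendix. It says that the loss is small whenever little can be gained in $q$ steps.

\begin{lem}
\label{lem:lossgain}
Let $H=H_t$ be generated by any policy. If $1\le q\le n$ and $\sqrt q\le\lambda\le n$, then
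\[
1-\bbE R(H)\le\frac{C}{\lambda}+CL^2e^{C\lambda^2/q}\sqrt{\bbE\Gamma_q(H)} .
\]
The second term may be omitted if, almost surely, $\sigma_H\le1/\lambda$ everywhere.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
(a) For $t\le n-q$ we have $\bbE V_q(H_t)=\bbE V_{q-1}(H_{t+1})$. By Lemma \ref{lem:double},
\[
\bbE V_q(H_{t+1})-\bbE V_q(H_t)\ge\bbE\Gamma_1(H_{t+1})/C_q .
\]
The left sides sum to at most one, so $\bbE\Gamma_1(H_t)\le C_q/n$ for some $t\le n$. Apply Lemma \ref{lem:lossgain} at that time, with horizon $1$ and with $\lambda$ a sufficiently small multiple of $\sqrt L$. The second term is $O(n^{-1/4})$, and the expected loss does not increase afterwards.

(b) Let $\Delta_i=1-\bbE R(H_{iq})-C/\lambda$, with $C$ from Lemma \ref{lem:lossgain}, and let $N=\lfloor n/q\rfloor$. For $i<N$, the block policy satisfies $\Delta_i-\Delta_{i+1}=\bbE\Gamma_q(H_{iq})$. Suppose $\Delta_N>0$. Then all the $\Delta_i$ are positive, and the lemma gives
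\[
\Delta_i^2\le A(\Delta_i-\Delta_{i+1}),\qquad A=CL^4e^{C\lambda^2/q}.
\]
Hence $1/\Delta_{i+1}-1/\Delta_i\ge1/A$, and so $\Delta_N\le A/N$. This also holds if $\Delta_N\le0$. The loss is thus at most
\[
C/\lambda+CL^4e^{C\lambda^2/q}\,q/n .
\]
For the first claim take $\lambda^2=q$. For the second take $\lambda^2=c_\kappa qL$ with $c_\kappa$ small.

(c) Let $\delta=c_2n^{-1/3}$, and let $N(z)$ count the samples within distance $\delta^2$ of $z$. Then $\int N(z)\,dz\le2\delta^2n$. So $\bbE N(z_0)\le16\delta^2n$ on a subset of $[1/2,3/4]$ of length at least $1/8$. For such $z_0$, Markov's inequality gives $\bbP(N(z_0)>\delta^{-2})\le16c_2^3\delta$. When $c_2$ is small, this is at most half of $\bbP(0<Y(z_0)\le\delta)$. By (\ref{eq:var}),
\[
\bbP\big(0<Y(z_0)\le\delta,\ \sigma_{H_n}(z_0)\ge c\delta\big)\ge c\delta .
\]
Apply Lemma \ref{lem:twopoint} with $h=\delta$, and integrate over $z_0$.

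(d) Taking $s=n^{-1/2}$ in (\ref{eq:var}) gives $\sigma_{H_n}\le Cn^{-1/4}$ everywhere. Apply the last statement of Lemma \ref{lem:lossgain}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For three Gaussian Markov priors with noisy observations, we have determined how the best achievable rate of lookahead depends on its depth. Every fixed depth gives the same logarithmic order. Polynomial depth is required for a polynomial rate, and the critical depth for the optimal exponent is $n^{2/3+o(1)}$.

These results are asymptotic at a fixed positive noise level, so they do not conflict with the noiseless experiments of \cite{CKF16}. They do show that the fraction of optimal reward earned can hide a large gap. For one-step lookahead that fraction tends to one, while the ratio of its loss to the optimal loss is $n^{1/3+o(1)}$.

Two questions remain open here. For growing $q$, we proved the matching upper bound for the block policy but not for the receding-horizon policy. We also have not treated higher dimensions, where a region is no longer separated from the rest of the domain by two values.

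\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:double}}]
Sample twice at a one-step optimal point. The prior variance is bounded, so by (\ref{eq:rho}) this multiplies every correlation by a factor of at least $1+c_0$. Since $g(u,\cdot)$ is convex and vanishes at zero, $\Gamma_2\ge(1+c_0)\Gamma_1$.

Now let $H'$ be the history before the last sample of an optimal $j$-step plan from $H$. Then
\[
V_{j-1}(H)\ge\bbE_HR(H'),\qquad V_j(H)=\bbE_H[R(H')+\Gamma_1(H')],\qquad V_{j+1}(H)\ge\bbE_H[R(H')+\Gamma_2(H')].
\]
It follows that $V_{j+1}-V_j\ge c_0\bbE_H\Gamma_1(H')\ge c_0(V_j-V_{j-1})$. Summing the increments gives $\Gamma_j\le(V_j-V_{j-1})\sum_{i=0}^{j-1}c_0^{-i}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:live}}]
Write $m$, $k$ and $\sigma$ for the posterior quantities at $H'$. Say that $H'$ has a \emph{tie} if $|m(z_*)|\le\sqrt L\,\sigma^2(z_*)$ for some $z_*\in[1/8,1/4]$.

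If there is no tie, $m$ has constant sign on this interval. If the sign is positive, then at $z=1/8$,
\[
\bbP_{H'}(Y(z)<-1)\le e^{-(1+m)^2/(2\sigma^2)}\le e^{-2m/\sigma^2}\le e^{-2\sqrt L}.
\]
If it is negative, the same bound holds for $Y(1/4)>1$. So $\bbP_{H'}(\mathcal S)\le e^{-2\sqrt L}$ when there is no tie. Also $\bbP_H(\bbE_{H'}\Xi>n^2)\le1/n$. Hence, with probability at least $1/L-e^{-2\sqrt L}-1/n\ge1/(2L)$, there is a tie and $m$ has H\"older seminorm at most $n^2$.

On this event put $s=\sigma(z_*)$. There are at most $2n$ samples, so $s^2\ge c/n$ by (\ref{eq:var}). For $|z-z_*|\le n^{-16}$ we have $|m(z)|\le\sqrt Ls^2+n^{-2}\le2\sqrt Ls^2$. The posterior standard deviation of $Y(z)-Y(z_*)$ is at most $s/2$. Thus $s/2\le\sigma(z)\le3s/2$ and $k(z,z_*)\ge s^2/2$. For a sample at $z_*$, the quantities in (\ref{eq:g}) then satisfy $\rho\ge cs$ and $u\le4\sqrt Ls$. This gives
\[
\Gamma_1(H')\ge c\,n^{-16}n^{-1/2}e^{-CL}.
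\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reserve}}]
Take a $j$-step plan that starts at $x$ and attains $V_j(H,x)$. We proceed in three steps.

\emph{Freezing the labels in $[a,b]$.} For $z\in[a,b]$, the posterior mean at $z$ is a martingale with conditionally Gaussian increments. By (\ref{eq:max}), each has standard deviation at most $2\delta^2/\tau$. The martingale starts at or above $\delta$, so it ends below zero with probability at most $e^{-\tau^2/(8q\delta^2)}\le n^{-\gamma-1}$. Labeling all of $[a,b]$ positive thus costs at most $n^{-\gamma-1}$. The expected reward from $[a,b]$ then does not depend on the plan.

Let $Y_{\rm out}$ be the restriction of $Y$ to the complement of $(a,b)$. It now suffices to simulate the plan's observations, with their correct joint law with $Y_{\rm out}$, from $\xi$ and $j-1$ real samples.

\emph{The information in a sample at $x$.} Let $\Theta=(Y(a),Y(b))$. By the Markov property, under any posterior the path on $(a,b)$ depends on $Y_{\rm out}$ only through $\Theta$. Fix any history extending $H$. The conditional mean of $Y(z)$ given $\Theta$ is $\alpha(z)Y(a)+\beta(z)Y(b)$ plus a term free of $\Theta$. Here $\alpha$ and $\beta$ minimize the part of (\ref{eq:energy}) that comes from $(a,b)$, with boundary values $(1,0)$ and $(0,1)$. Both are nonnegative, by clipping.

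Their sum $\omega$ satisfies $\omega(a)=\omega(b)=1$ and
\[
\omega''=\mu^2\omega+\tau^{-2}\sum_i\omega(x_i)\,\delta_{x_i}\quad\text{on }(a,b),
\]
where $\delta_{x_i}$ is a unit point mass. So $\omega$ is convex with values in $[0,1]$, and its one-sided slopes on $I$ are at most $2/\delta^2$ in absolute value. Summing the jumps in slope gives $\tau^{-2}\sum_{x_i\in I}\omega(x_i)\le4/\delta^2$. There are at least $\tau^2/r$ terms, so $\omega(x_i)\le4r/\delta^2$ for some $x_i\in I$. The slope bound then gives
\begin{equation}
\label{eq:screen}
\alpha(x)+\beta(x)\le8r/\delta^2=\epsilon .
\end{equation}

Given $Y_{\rm out}$ and all earlier observations, a new observation in $(a,b)$ has law $N(v\cdot\Theta+e,s^2)$. Here $e$ is a known function of the earlier data, and $v\in\mathbb R^2$ and $s\ge\tau$ depend only on the sampled locations. For a list $S$ of locations in $(a,b)$ sampled after $H$, let $\mathcal I(S)$ be the sum of the successive matrices $vv^\top/s^2$. This is the Fisher information of those observations about $\Theta$, so it does not depend on their order. Placing $x$ last and using (\ref{eq:screen}), we find that for every $S$,
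\begin{equation}
\label{eq:reserve}
A(S):=\epsilon^2\tau^{-2}\Id+\mathcal I(S)-\mathcal I(x,S)\succeq0 .
\end{equation}

\emph{The simulation.} Call a vector with law $N(A\Theta,A)$ a signal with information $A$. The sum of independent signals with information $A_1$ and $A_2$ is a signal with information $A_1+A_2$, and it is sufficient for $\Theta$. By sufficiency, a signal with information $A_1+A_2$ can also be split into two such independent signals, by a randomization that does not involve $\Theta$. An observation $y\sim N(v\cdot\Theta+e,s^2)$ is equivalent to the signal $v(y-e)/s^2$, which has information $vv^\top/s^2$. The weak signal is equivalent to a signal with information $\epsilon^2\tau^{-2}\Id$.

Split the weak signal into a part with information $\mathcal I(x)$ and a reserve with information $A(\emptyset)$. Use the first part to produce the simulated observation at $x$. Then run the plan on the simulated history, as follows.
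\begin{itemize}
\item If it requests a point outside $(a,b)$, sample there and pass on the result.
\item If it requests $z\in(a,b)$, let $S$ list the real samples taken in $(a,b)$ since $H$. Sample at $z$, convert the result to a signal using the real data, and add that signal to the reserve. Then split off a signal with information $\mathcal I(x,S,z)-\mathcal I(x,S)$, and convert it to an observation using the simulated data. By (\ref{eq:reserve}) this is possible, and it leaves information $A(S,z)$ in the reserve.
\end{itemize}
Given $Y_{\rm out}$ and the whole past, the law of each new real signal depends only on $\Theta$ and the locations. The locations are determined by the simulated history. By induction, given $Y_{\rm out}$ and the simulated history, the reserve is a signal with information $A(S)$, and the next simulated observation has its correct conditional law. The simulation uses $j-1$ real samples.
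\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:perturb}}]
All posterior quantities refer to $H'$. Let $\Sigma\preceq\Id$ be the covariance of $U$. Then $\bbE_{H'}\ell_\xi\le e^{\theta+\theta^2/2}$. Fix $z\in(0,1)$, and put $v=\operatorname{Cov}(Y(z),U)$ and $\rho=|v|/\sigma(z)\le1$.

Weighting by $\ell_\xi$ and normalizing is the same as conditioning on the weak signal. The new mean and variance of $Y(z)$ are
\[
\tilde m=m+\epsilon v^\top(\Id+\epsilon^2\Sigma)^{-1}(\xi-\epsilon\bbE_{H'}U),\qquad
\tilde\sigma^2=\sigma^2-\epsilon^2v^\top(\Id+\epsilon^2\Sigma)^{-1}v .
\]
So $|\tilde m-m|\le\theta\rho\sigma$ and $(1-\epsilon^2)\sigma^2\le\tilde\sigma^2\le\sigma^2$.

Let $F(t)=(2\Phi(t)-1)_+$ and $t=-d(z)m/\sigma$. The integrands of $Q(H',d,1)$ and $Q(H',d,\ell_\xi)$ are $F(t)$ and $F(-d(z)\tilde m/\tilde\sigma)\,\bbE_{H'}\ell_\xi$. The function $F$ is nondecreasing and $1$-Lipschitz, and $F(st)\le sF(t)$ for $s\ge1$. Hence $F(-d(z)\tilde m/\tilde\sigma)\le(1-\epsilon^2)^{-1/2}F(t+\theta\rho)$. Considering separately $t\ge\rho$, $t\le-\theta\rho$ and the range between, we get
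\[
F(t+\theta\rho)\le(1+\theta)F(t)+\theta\rho\,1\{|t|\le(1+\theta)\rho\}.
\]

Since $\sigma(a),\sigma(b)\le\tau$, (\ref{eq:rho}) shows that a sample at one of $a$ and $b$ has correlation at least $\rho/2$ with $Y(z)$. Let $g_a(z)$ and $g_b(z)$ be the gains at $z$ from these two samples. By (\ref{eq:g}),
\[
\rho\,1\{|t|\le(1+\theta)\rho\}\le4\pi e^{8(1+\theta)^2}\big(g_a(z)+g_b(z)\big).
\]
Each of $g_a$ and $g_b$ integrates to at most $\Gamma_1(H')$. Finally, $\epsilon\le\min\{\theta,1/2\}$ gives $e^{\theta+\theta^2/2}(1-\epsilon^2)^{-1/2}(1+\theta)\le1+C\theta e^{C\theta^2}$. Integrating over $z$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:twopoint}}]
Let $\nu=N(m,\sigma^2)$ be the final posterior law of $Y(z_0)$, with density $f$, and write $e_*=e_{H_n}(z_0)$. We have $f(y)^2=\exp(h^2/\sigma^2)f(y-h)f(y+h)$. If $\sigma\ge s$, Cauchy--Schwarz gives
\[
\nu(J)^2\le\exp(h^2/s^2)\,\nu(J-h)\,\nu(J+h).
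\]
If $m\ge0$ then $\nu(J-h)\le e_*$, and if $m<0$ then $\nu(J)\le e_*$. In both cases,
\[
\nu(J)\,1\{\sigma\ge s\}\le\exp\big(h^2/(2s^2)\big)\sqrt{e_*\big(\nu(J)+\nu(J+h)\big)} .
\]
Take expectations and apply Cauchy--Schwarz again. The prior density of $Y(z_0)$ is bounded, so $\bbE[\nu(J)+\nu(J+h)]\le C|J|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lossgain}}]
For each of the three priors, the density of $Y(z)$ is at most $C(z(1-z))^{-1/2}$. For $z<z'$, the density of $(Y(z),Y(z'))$ is at most $C(z(z'-z)(1-z'))^{-1/2}$. Both bounds are integrable over the locations. Write $m$ and $\sigma$ for the posterior mean and standard deviation at $z$, and let $u=|m|/\sigma$.

Three classes of points contribute at most $C/\lambda$ to the expected loss:
\begin{itemize}
\item If $|m|\ge\lambda\sigma^2$, comparing the posterior density at $y$ and $-y$ gives $e_H(z)\le\bbE_H\exp(-2\lambda|Y(z)|)$.
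\item If $|m|<\lambda\sigma^2$ and $\sigma\le1/\lambda$, then $e_H(z)\le1/2\le\bbP_H(|Y(z)|\le2/\lambda)$.
\item If $u^2>2L$, then $e_H(z)\le1/n$.
\end{itemize}
The first two classes prove the last statement of the lemma. The remaining points lie in at most $CL$ sets of the form
\[
D_s=\{z:\ s<\sigma\le2s,\ u<\lambda\sigma,\ u^2\le2L\},\qquad s=2^i/\lambda,\quad i\ge0 .
\]
Fix $s$, and divide $[0,1]$ into equal cells of length $l\in[s^2/(8L),s^2/(4L)]$.

We first bound the loss in one cell. Put $t_0=\sqrt{1-\rho^2}/\rho$. The substitution $v=(1+t^2)^{-1/2}$ in (\ref{eq:g}) gives
\begin{equation}
\label{eq:g2}
g(u,\rho)=\frac{e^{-u^2/2}}{\pi}\int_{t_0}^\infty\frac{e^{-u^2t^2/2}}{1+t^2}\,dt\ \ge\ \tfrac13e^{-(1+u^2)t_0^2}\,\Phi(-u).
\end{equation}
For the inequality, write $t=t_0+t'/\sqrt2$. Then use $t^2\le2t_0^2+t'^2$ and $1+t^2\le2e^{t_0^2}(1+t'^2)$, and compare with the case $t_0=0$.

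Take $q$ samples at the center $x$ of a cell, and let $z\in D_s$ lie in that cell. The average of the samples is $Y(z)+\zeta$, where $\zeta$ has posterior variance at most $l+\tau^2/q$. By (\ref{eq:max}), the regression coefficient of $\zeta$ on $Y(z)$ is at most $\sqrt l/\sigma\le1/2$ in absolute value. Therefore $t_0^2\le4(l+\tau^2/q)/\sigma^2$. The definition of $D_s$ and $\lambda^2\ge q$ give $(1+u^2)t_0^2\le C\lambda^2/q$.

By (\ref{eq:g2}), the integral of $e_H$ over the part of $D_s$ in this cell is at most $3e^{C\lambda^2/q}\Gamma_q(H)$. It is also at most $l$, and hence at most the geometric mean of these two bounds. If $N$ cells meet $D_s$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:cells}
\bbE\int_{D_s}e_H(z)\,dz\le Ce^{C\lambda^2/q}\sqrt{l\,\bbE N^2}\,\sqrt{\bbE\Gamma_q(H)} .
\end{equation}

Each of these cells contains a point at which $|Y|\le5s\sqrt L$ with posterior probability at least $1/2$. Let $N'$ count the cells on which $\min|Y|\le5s\sqrt L$. Then $N\le2\bbE_HN'$, so $\bbE N^2\le4\bbE N'^2$.

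Since $\log(1/l)\le CL$, a Gaussian tail bound shows that $Y$ oscillates by at most $C\sqrt{lL}\le Cs$ on every cell, except with probability at most $l^2$. Outside this exceptional event, $lN'\le\mathrm{Leb}\{|Y|\le Cs\sqrt L\}$. By the two-point density bound, this length has second moment at most $Cs^2L$. Since always $N'\le1/l$,
\[
l\,\bbE N^2\le Cs^2L/l+Cl\le CL^2 .
\]
Substituting in (\ref{eq:cells}) and summing over $s$ completes the proof.
\end{proof}

\end{document}
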